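# Gadgets, Parity, and Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the cost and the size of an optimal "gadget", in the sense of Bellare, Goldreich and Sudan and of Trevisan, Sorkin, Sudan and Williamson, grow with the arity $k$ of the constraint being reduced.

For cost, parity is asymptotically the worst case. Let $\mathcal F$ be a finite target family to which 3SAT clauses reduce. Every $k$-ary constraint has a gadget to $\mathcal F$ costing at most $1+o(1)$ times the optimum for $k$-ary parity, and this optimum is linear in $k$. In particular, every constraint has a $(4+o(1))k$-gadget for MAX CUT (with a constant vertex), MAX DICUT and MAX 3SAT.

For size, Trevisan et al. proved that $2^s$ auxiliary variables suffice for optimality when the target is hereditary, where $s$ is the number of satisfying assignments. We show that this is tight up to a constant factor in the exponent. Every finite family can be extended, by one artificial constraint function of large constant arity and hereditary closure, so that certain explicit constraints with $s=2^{\Theta(k)}$ need $2^{\Omega(s)}$ auxiliary variables in every optimal gadget. For gadgets with perfect completeness, the size remains doubly exponential in $k$ within a small additive constant of the optimum.

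## 1 Introduction

A "gadget" replaces a constraint $f$ by a weighted collection of constraints from a target family, using the variables of $f$ and some new, "auxiliary" ones. If $f$ holds, weight $\alpha$ can be satisfied; if not, at most $\alpha-1$ can. The smaller the cost $\alpha$, the better the reduction. For example, the equation $X_1\oplus\cdots\oplus X_k=0$ can be cut into the chain

$$X_1\oplus X_2\oplus Y_1=0,\quad Y_1\oplus X_3\oplus Y_2=0,\quad\ldots,\quad Y_{k-3}\oplus X_{k-1}\oplus X_k=0 .$$

Writing each link as four clauses gives a gadget to 3SAT of cost $4(k-2)$. The same method applies to any circuit for $f$, at a cost proportional to the number of gates. For most $f$ this is exponential in $k$.

Bellare, Goldreich and Sudan [3] formalized gadgets, and Trevisan, Sorkin, Sudan and Williamson [11] showed how to find the cheapest one by linear programming. Their method rests on a bound on size. If the target family is hereditary and $f$ has $s$ satisfying assignments, then some optimal gadget has at most $2^s$ auxiliary variables [11, Corollary 3.8]. This bound can be doubly exponential in $k$, and it is the main obstacle to using the method beyond very small arities [7, 8].

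We ask which constraints are hardest to reduce. How costly can an optimal gadget be, and how large must it be?

The cost turns out to be linear, and the chain above already treats the worst function. Let $\mathcal F$ be a finite family to which 3SAT clauses reduce. We show that $k$-ary parity has optimal cost $(c_{\mathcal F}+o(1))k$ for some constant $c_{\mathcal F}>0$, and that no $k$-ary function costs asymptotically more (Theorem 3.3). For each fixed $\epsilon>0$, a gadget of cost $(c_{\mathcal F}+\epsilon)k+O(1)$ can be built in polynomial time from a circuit for $f$. It is within a constant factor of optimal whenever $f$ depends on all its variables.

Exact optimality can be far more demanding. We construct a fixed hereditary family, which may be taken to contain 3SAT, and explicit functions whose optimal gadgets all have $2^{\Omega(s)}=2^{2^{\Omega(k)}}$ auxiliary variables (Theorem 5.4). Call a gadget *perfect* if all its constraints can be satisfied whenever $f$ holds. For perfect gadgets, the size stays doubly exponential within a small additive constant of the optimum. When the family contains 3SAT, a larger additive constant brings the size down to $O(s)$. The proof shows that a nearly optimal gadget must contain an almost invariant distribution on a "lamplighter" graph, and that such distributions have very large support.

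The target family in the lower bound is designed for the purpose. We do not know whether a similar bound holds for 2SAT or CUT alone, or for gadgets within a fixed factor $1+\epsilon$ of optimal. Neither result gives a new inapproximability factor.

**Related work.** An $O(k)$ bound on cost, with an unspecified constant, follows easily from PCPs of proximity [5], and we use them as a tool. Linear bounds valid for all functions also appear in Razborov's analysis of the approximation method [10] and in Potechin's amortized branching programs [9]. Ansótegui and Levy [1] give efficient gadgets for clauses of length $k$. What is new here is the identification of the leading constant with that of parity.

The closest lower bound on size is due to Ben-Sasson, Harsha, Lachish and Matsliah [4], who show that 3-query PCPs of proximity with the best possible soundness need exponentially long proofs. Anthony, Boros, Crama and Gruber [2] show that quadratizing a real-valued function can require $\Omega(2^{k/2})$ auxiliary variables. Both bounds are singly exponential in the arity. Willard [12] proves a bound exponential in $s$ for expressing a relation at all, but over a larger domain and with a family that grows with the relation. Our family is Boolean and fixed, and the size is forced by cost alone. The isoperimetric inequality we use is a finite analogue of Erschler's bounds for wreath products [6].

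**Organization of this paper.** Section 2 gives the definitions, and Section 3 proves the results on cost. Section 4 builds the family and the functions for the lower bound and determines their optimal cost. Section 5 proves the lower bound on size.

## 2 Definitions

A *constraint function* of arity $k$ is a map $f:\{0,1\}^k\to\{0,1\}$, and a *constraint* applies one to distinct variables. A family of constraint functions is *hereditary* if identifying two arguments of a member always gives a member or a constant. The arity of a family is the largest arity of a member.

**Definition 2.1 [Gadget [3, 11]]** Consider finitely many constraints $C$ from $\mathcal F$, with weights $w_C>0$, on *primary* variables $X_1,\ldots,X_k$ and some *auxiliary* variables. Given $\alpha$, the **loss** of an assignment is $\alpha$ minus the weight it satisfies. The collection is an **$\alpha$-gadget** reducing $f$ to $\mathcal F$, of **cost** $\alpha$, if:

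1. every assignment has loss at least $0$;
2. every $a$ with $f(a)=1$ extends to an assignment $\sigma_a$ of loss $0$, called its **witness**;
3. every extension of an $a$ with $f(a)=0$ has loss at least $1$.

The gadget is **strict** if every $a$ with $f(a)=0$ has an extension of loss exactly $1$. It is **perfect** if its total weight is $\alpha$. We write $\alpha_{\mathcal F}(f)$ for the infimum of the costs of gadgets reducing $f$ to $\mathcal F$.

In a perfect gadget the witnesses satisfy every constraint, and the loss of an assignment is the weight it violates. When scaled gadgets with disjoint auxiliary variables are put together, their costs add and their losses add.

**Proposition 2.2** Suppose $f(a)=1$ and flipping $X_i$ in $a$ falsifies $f$. Then the constraints that contain $X_i$ and are satisfied by $\sigma_a$ have total weight at least $1$.

**Proof:** Flipping $X_i$ in $\sigma_a$ loses at least $1$, and no other constraint can account for the loss. □

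We write $\oplus_k$ for the constraint $X_1\oplus\cdots\oplus X_k=0$. As in [11], PC consists of $\oplus_3$ and its negation, CUT is $a\oplus b$, CUT/0 consists of CUT and the unary constraint $a$, and DICUT is $\neg a\wedge b$. The family $d$CSP consists of all functions of arity $d$.

**Definition 2.3** A family $\mathcal F$ is **universal** if every clause of at most three literals has a gadget reducing it to $\mathcal F$.

Every nonconstant function has a gadget to a universal family, since it can be written as a 3CNF formula with auxiliary variables.

The family PC is universal. Indeed, of the nonempty parities of $r$ literals, exactly $2^{r-1}$ equal $1$ if some literal is true, and none does otherwise. Short parities can be padded with variables forced to $0$ by heavily weighted equations on all triples of four new variables. Composing with the strict PC gadgets of [11, Table 1] shows that 2SAT, 3SAT, 2CSP, CUT/0 and DICUT are universal.

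## 3 Positive Results: Gadgets of Linear Cost

We use Dinur's PCP of proximity, with its constant-size tests written as clauses.

**Theorem 3.1 [5]** There are a constant $\rho>0$ and a polynomial-time algorithm with the following behavior. Given a satisfiable circuit $\Phi$ with $K$ inputs, it outputs a 3CNF formula on those inputs and additional variables. Every input accepted by $\Phi$ extends to a satisfying assignment. Every extension of an input at Hamming distance $\Delta$ from $\Phi^{-1}(1)$ violates at least a $\rho\Delta/K$ fraction of the clauses.

Used alone, this theorem gives cost $O(k)$ with a poor constant. We instead give it only enough weight to catch assignments that are far from satisfying $f$. Assignments that are close are caught by parities of small sets.

**Lemma 3.2** For every universal $\mathcal F$ there is a constant $B$ with the following property. If $2\le b\le k$ and $\oplus_{b+1}$ has a $\beta$-gadget to $\mathcal F$, then every nonconstant $f$ of arity $k$ has a gadget to $\mathcal F$ of cost at most

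$$\frac kb(\beta+B)+Bb .$$

For fixed $b$ and a fixed parity gadget, it can be built in polynomial time from a circuit for $f$.

**Proof:** Put

$$w=\binom{k-1}{b-1}^{-1},\qquad J=\binom{k-2}{b-2},\qquad \theta=Jw=\frac{b-1}{k-1}.$$

For each $b$-subset $A$ of $\{1,\ldots,k\}$, introduce a variable $Y_A$ and a copy of the $\beta$-gadget for $Y_A=\bigoplus_{i\in A}X_i$, scaled by $w$. These copies cost $\binom kb w\beta=k\beta/b$ in all.

Let $\Phi$ accept the strings that consist of $J$ copies of some $a\in f^{-1}(1)$, followed by the parities of $a$ on all the sets $A$. It has $K=kJ+\binom kb$ inputs. Apply Theorem 3.1, substitute the variables $X_i$ and $Y_A$ for the inputs, and give the clauses equal weights totalling

$$wK/\rho=(k\theta+k/b)/\rho\le(b+k/b)/\rho .$$

Replace each nontrivial clause by a correspondingly scaled gadget to $\mathcal F$. If clauses have gadgets of cost at most $\alpha_0$, the total cost is as claimed with $B=\alpha_0/\rho$. Conditions 1 and 2 of Definition 2.1 are immediate.

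For condition 3, fix an assignment $(x,y)$ to the variables $X_i,Y_A$ with $f(x)=0$. Let $a\in f^{-1}(1)$ correspond to the nearest string accepted by $\Phi$, and let $E\neq\emptyset$ be the set on which $x$ and $a$ differ. The clauses lose at least $\theta|E|$, plus $w$ for each $A$ such that $y_A$ is not the parity of $a$ on $A$. The parity gadgets lose at least $w$ for each $A$ such that $y_A$ is not the parity of $x$ on $A$. If $|A\cap E|=1$, one of these two cases occurs. Hence the loss is at least

$$\theta|E|+w\cdot\#\{A:|A\cap E|=1\}.$$

If $\theta|E|\ge1$ we are done. Otherwise, note that the sets containing a given point have total weight $1$, and those containing a given pair have total weight $\theta$. So the second term is at least $|E|-|E|(|E|-1)\theta\ge1$. □

**Theorem 3.3** Let $\mathcal F$ be a finite universal family of arity $d$. There is a constant $c_{\mathcal F}\ge1/d$ such that

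$$\lim_{k\to\infty}\frac{\alpha_{\mathcal F}(\oplus_k)}{k}=\lim_{k\to\infty}\ \max_f\frac{\alpha_{\mathcal F}(f)}k=c_{\mathcal F},$$

where $f$ ranges over nonconstant functions of arity $k$. For each fixed $\epsilon>0$, a strict gadget for such an $f$, of cost at most $(c_{\mathcal F}+\epsilon)k+O(1)$, can be built in polynomial time from a circuit for $f$. If $f$ depends on all its variables, then $\alpha_{\mathcal F}(f)\ge k/(d2^d)$.

**Proof:** Let $c_{\mathcal F}=\inf_{b\ge2}(\alpha_{\mathcal F}(\oplus_{b+1})+B)/b$. With a suitable fixed $b$, Lemma 3.2 gives every $f$ a gadget of cost at most $(c_{\mathcal F}+\epsilon)k+O(1)$. By the definition of $c_{\mathcal F}$, also $\alpha_{\mathcal F}(\oplus_k)\ge c_{\mathcal F}(k-1)-B$ for $k\ge3$. Both limits follow. Summing Proposition 2.2 over all variables, at one satisfying assignment of $\oplus_k$, gives $d\,\alpha_{\mathcal F}(\oplus_k)\ge k$.

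For strictness, apply the construction to the $(k+1)$-ary constraint $Z=f(X)$ and regard $Z$ as auxiliary. Add a gadget for the clause $Z$, scaled so that its least loss at $Z=0$ is exactly $1$. When $f$ is false, setting $Z=0$ allows loss exactly $1$, while setting $Z=1$ forces loss at least $1$.

Finally, suppose $f$ depends on every variable. By Proposition 2.2, the satisfiable constraints of any gadget weigh at least $k/d$. A random assignment satisfies each of them with probability at least $2^{-d}$, and no assignment satisfies weight more than $\alpha$. □

**Corollary 3.4** Every nonconstant $k$-ary function has a strict gadget of cost at most $(4+o(1))k$ to each of 3SAT, CUT/0, DICUT and 2CSP, and one of cost at most $(11+o(1))k$ to 2SAT. For $d\ge3$ we have $1/d\le c_{d\mathrm{CSP}}\le1/(d-2)$.

**Proof:** It suffices to treat parity. The chain in the introduction handles 3SAT. With the 11-gadget of [11, Table 1] it also handles 2SAT, and a chain of $d$-variable equations handles $d$CSP.

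By [11, Lemma 4.2], $\oplus_3$ has an 8-gadget to CUT/0. Replace each unary constraint $Y$ in it by $\mathrm{CUT}(Y,X_4)$. Since CUT is unchanged by complementing all variables, the result is an 8-gadget reducing $\oplus_4$ to CUT. For even $k$, a chain of $(k-2)/2$ of these costs $4(k-2)$. Lastly, CUT belongs to 2CSP and is the sum of two DICUT constraints. □

## 4 The Basic Construction

Fix a finite family $\mathcal F_0$ of arity $d$. We define one new function $R$. The hereditary family $\mathcal F$ consists of $\mathcal F_0$, $R$, and all nonconstant functions obtained from these by identifying arguments. Thus we may apply $R$ to a tuple with repeated variables. Constraints obtained from $R$ are called *long*, and the others *short*.

We use the following constants, which we have not tried to optimize:

$$t=d+10^{10},\qquad \ell=45t,\qquad q=47,\qquad \gamma=10^{-9}/4 .$$

They satisfy $t>q$ and $\ell>d+q/\gamma$. Let $D=\mathbb F_2^5$.

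### 4.1 The target

The function $R$ reads a "letter" from $\ell$ *control* positions. The letter imposes a condition on $q$ further positions, namely 8 *tags* and 39 *ports*. The ports are named $z$, $z_u$ (for $u\in D$), and $y_0,\ldots,y_5$. Table 1 lists the letters.

| letter | number | condition on the ports |
|---|---|---|
| idle | 10 | none |
| "$y_e=b$", for $0\le e\le5$, $b\in\{0,1\}$ | 12 | $y_e=b$ |
| out | 1 | $z_u=1$ for all $u$ |
| in | 1 | $z=0$ |
| marker | 2 | all ports equal $1$ |
| $(L,\kappa,\xi)$ | 64 | $z_u=z\wedge[\xi=u]$; $\ y_e=y_0$; $\ z=1$ if $\kappa=$ first |
| $(P,\kappa,\xi)$ | 64 | $z_u=z\oplus\langle u,\xi\rangle$; $\ y_e=y_0\oplus\xi_e$; $\ z=0$ if $\kappa=$ first |
| $(L,\text{last})$ | 1 | $y_e=y_0\oplus z$ |
| $(P,\text{last})$ | 1 | $y_e=y_0=z$ |

*Table 1: The letters. In the last four lines, $\kappa\in\{\text{first},\text{middle}\}$ and $\xi\in D$, and the conditions are imposed for all $u\in D$ and $1\le e\le5$.*

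The 24 letters in the first four lines are *query letters*. Each other letter has one of eight *types*: the two markers, and the six pairs in $\{L,P\}\times\{\text{first},\text{middle},\text{last}\}$. There is one tag for each type.

Letters are encoded by distinct words in $\{0,1\}^9$. The idle letters are the zero word and the nine unit vectors. The other 146 letters receive words of odd weight at least $3$, of which there are 247. The two markers receive words with disjoint supports.

The control positions are split into nine *classes*, with $rt$ positions in class $r$.

**Definition 4.1** The function $R$ is satisfied exactly when all of the following hold:

- each class is constant, and the nine values encode a letter;
- the tag of that letter's type is $1$ and all other tags are $0$ (so all tags are $0$ for a query letter);
- the ports satisfy that letter's condition.

Observe that the all-zero assignment satisfies $R$.

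### 4.2 The source

Let $n\ge12$, $m=5n$ and $Q=D^n=\mathbb F_2^m$. The function $f_n$ has $k=\ell(n+1)$ variables, arranged in *blocks* $1,\ldots,n+1$. Each block is split into nine *cells*, with $rt$ variables in cell $r$. A block *holds* a letter if its cells are constant and their values encode that letter. The *kind* $\kappa_j$ of block $j$ is first for $j=1$, last for $j=n+1$, and middle otherwise.

**Definition 4.2** The satisfying assignments of $f_n$, which we call **rows**, are the following.

- The *data rows* $L(x)$ and $P(x)$, for $x\in Q$. In $L(x)$, block $j\le n$ holds $(L,\kappa_j,x_j)$ and block $n+1$ holds $(L,\text{last})$. The row $P(x)$ is defined likewise.
- The two *marker rows*, in which all blocks hold the same marker.
- The assignments in which all blocks hold query letters and there is no *conflict*. A conflict is either a pair of blocks holding "$y_e=1$" and "$y_{e'}=0$", for any $e,e'$, or a block $j$ holding out while block $j+1$ holds in.

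Since $n\ge12$, the number $s$ of rows satisfies

$$2\cdot2^m\le s\le2\cdot32^n+2+24^{n+1}\le3\cdot2^m. \tag{1}$$

A *state* is a pair $(g,p)$ with $g\in\mathbb F_2^Q$ and $p\in Q$. Think of a lamp at each point of $Q$, with $g$ recording which lamps are lit and $p$ the position of a lamplighter. A *move* flips one of the $m$ coordinates of $p$. The *toggle* sends $(g,p)$ to $(g+1_p,p)$, where $1_p$ is the indicator of $p$. All these maps are involutions.

**Lemma 4.3** There is a perfect $(n+1)$-gadget reducing $f_n$ to $\mathcal F$.

**Proof:** Use a variable $Y_{g,p}$ for each state, a variable $Z_v$ for each string $v$ over $D$ of length at most $n+1$, and five variables $T_L,T_P,T_1,T_2,T_0$. For each block $j$ and each state $(g,p)$, include one long constraint, with equal weights totalling $1$ for each block. Its control positions hold block $j$, cell by cell. Its other positions are filled as follows.

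- With $v=(p_1,\ldots,p_{j-1})$, port $z$ holds $Z_v$ and port $z_u$ holds $Z_{vu}$.
- Port $y_0$ holds $Y_{g,p}$. For $e\ge1$ and $j\le n$, port $y_e$ holds the variable of the state obtained by flipping coordinate $e$ of $p_j$. For $e\ge1$ and $j=n+1$, it holds the variable of the toggled state.
- The tags $(L,\kappa_j)$ and $(P,\kappa_j)$ hold $T_L$ and $T_P$, the marker tags hold $T_1$ and $T_2$, and the other four tags hold $T_0$.

Each row has an extension satisfying every constraint. The tags are set in the evident way. For data rows and $|v|\le n$, put

$$\begin{aligned}
L(x):&\quad Y_{g,p}=g(x),&& Z_v=[v\text{ is a prefix of }x],\\
P(x):&\quad Y_{g,p}=\langle p,x\rangle,&& Z_v=\textstyle\sum_{i\le|v|}\langle v_i,x_i\rangle .
\end{aligned}\tag{2}$$

The remaining $Z_v$ are arbitrary. For marker rows, set all $Y$ and $Z$ variables to $1$. For a row of query letters, give all $Y$ variables the one value that is demanded, if any, and set $Z_v=1$ exactly when block $|v|$ exists and holds out.

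Conversely, suppose an assignment violates weight less than $1$. Then each block has a satisfied constraint, and so holds a letter. Since $T_0$ fills four tags, it is $0$. If one of the other $T$ variables is $1$, the primary assignment is a data row or a marker row. Otherwise all letters are query letters, and it remains to exclude conflicts.

In each block, the variable at any given $y$ port is uniformly distributed over the $Y$ variables. So if a fraction $\beta$ of them equal $1$, a conflict of the first sort loses $(1-\beta)+\beta=1$. For a conflict of the second sort, let $\beta$ be the fraction of the $Z_v$ with $|v|=j$ that equal $1$. Then block $j+1$ loses $\beta$ and block $j$ loses at least $1-\beta$. □

### 4.3 The shape of cheap gadgets

Now consider any $\alpha$-gadget reducing $f_n$ to $\mathcal F$, and fix its witnesses $\sigma_a$. Let $\pi(C)$ be the number of distinct primary variables in the constraint $C$.

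**Definition 4.4** A long constraint is **proper on block $j$** if, for each $r$, its class $r$ holds exactly the variables of cell $r$ of block $j$, and its tags and ports hold only auxiliary variables. Constraints that are proper on no block are **improper**.

Draw a random row $a$ in one of four equally likely ways: with independent uniform idle letters in the blocks, as the first marker row, as the second marker row, or uniformly from all rows. Call a long constraint *erratic* if $\sigma_a$ violates it with probability at least $\gamma$.

**Lemma 4.5** If $C$ is long and not erratic, then $\pi(C)\le\ell$, with equality exactly when $C$ is proper.

**Proof:** A proper constraint has $\pi(C)=\ell$. So assume $\pi(C)\ge\ell$; we show that $C$ is proper.

Every event of probability at least $\gamma$ contains a row whose witness satisfies $C$. This applies to each marker row. It also applies to any prescription of idle letters in at most nine blocks.

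As $q<t$, the control positions hold more than $\ell-t$ distinct primary variables. Hence every class contains a primary variable. A class cannot contain variables from two different cells, because idle letters can give those cells different values. So each class is associated with a single cell, and at most nine blocks are involved.

Idle letters can make any one associated cell equal to $1$ and all the others $0$. Since nonzero letters have odd weight, that cell is associated with an odd number of classes. If two associated cells lay in different blocks, idle letters could make exactly those two equal to $1$. The control word would then have positive even weight, which is impossible. So all associated cells lie in one block.

Cell $r$ of this block supplies at most $\min(rt,N_r)$ distinct variables, where $N_r$ is the total size of its associated classes. These minima are multiples of $t$ and their sum exceeds $\ell-t$. Therefore $N_r\ge rt$ for every $r$. Each of the nine cells thus has exactly one class, at least as large as itself. It follows that cell $r$ has class $r$, and that $C$ reads the block's letter whenever a witness satisfies it.

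Tags must be $0$ for idle letters, but idle letters can make any given primary variable $1$. Ports must be $1$ in both marker rows, but each primary variable is $0$ in at least one of them. So tags and ports hold only auxiliary variables. Since $\pi(C)\ge\ell$, the control positions hold the entire block. □

**Lemma 4.6** We have $\alpha_{\mathcal F}(f_n)=n+1$. Deleting the short constraints of an optimal gadget leaves a perfect optimal gadget.

**Proof:** Flipping any variable of a row makes a cell nonconstant, and so falsifies $f_n$. Summing Proposition 2.2 over the $k$ variables gives, for every row $a$,

$$\sum_{C\text{ satisfied by }\sigma_a}w_C\,(\ell-\pi(C))\le\ell\alpha-k. \tag{3}$$

Let $W$ be the total weight of the long constraints. Let $U_a$ be the weight of long constraints violated by $\sigma_a$, and $G_a$ the weight of short constraints satisfied by it. Then $\alpha=W-U_a+G_a$. The all-zero assignment satisfies every long constraint, so $W\le\alpha$, and hence $U_a\le G_a$.

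The erratic constraints therefore weigh at most $\mathbf E[G_a]/\gamma$, and each has $\ell-\pi(C)\ge-q$. Averaging (3) and applying Lemma 4.5,

$$\ell\alpha-k\ge(\ell-d-q/\gamma)\,\mathbf E[G_a].$$

The coefficient is positive. So $\alpha\ge k/\ell=n+1$, which matches Lemma 4.3. Every row has positive probability, so equality forces $G_a=U_a=0$ for all $a$. In that case, deleting the short constraints changes the value of no witness and increases the value of no assignment. □

## 5 Lower Bounds for Gadget Size

### 5.1 Nearly optimal gadgets are nearly invariant

In this subsection we fix a perfect gadget reducing $f_n$ to $\mathcal F$, of cost $\alpha\le n+1+\delta$, where $0\le\delta\le1/(40\ell^2)$.

No constraint is erratic, so every improper constraint has $\pi(C)\le\ell-1$. By (3), *the improper constraints weigh at most $\ell\delta$.*

Let $W_j$ be the weight of the constraints that are proper on block $j$. By Proposition 2.2, $W_j\ge1-\ell\delta>0$. Each variable of block $j$ occurs in constraints of weight at least $\max(1,W_j)$, and no constraint contains more than $\ell$ primary variables. So $\sum_j\max(1,W_j)\le\alpha$, that is,

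$$\sum_j\max(0,W_j-1)\le\delta. \tag{4}$$

A *port variable* is one that fills a port of some proper constraint. It never fills a tag of a proper constraint: ports equal $1$ in both marker rows, whereas each tag is $0$ in at least one.

The *column* of an auxiliary variable $Y$ is the pair of functions $Y^L,Y^P:Q\to\mathbb F_2$ giving its values in the witnesses of $L(x)$ and $P(x)$. Let $\mu_{j,e}$ be the distribution of the column at port $y_e$ of a proper constraint on block $j$, chosen in proportion to its weight. Distances between distributions are total variation distances.

**Lemma 5.1** If $i\ne j$, then $\mu_{i,e}$ and $\mu_{j,e'}$ are at distance at most $(\ell+1)\delta$, for all $e,e'$.

**Proof:** Let $U$ be any set of columns. Put "$y_e=1$" in block $i$, "$y_{e'}=0$" in block $j$, and the zero letter elsewhere. Set the port variables with columns in $U$ to $1$, and all other auxiliary variables to $0$. The proper constraints on the other blocks are satisfied. There is a conflict, so by (4),

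$$1\le\ell\delta+(1+\delta)\bigl(1-\mu_{i,e}(U)+\mu_{j,e'}(U)\bigr).$$

Hence $\mu_{i,e}(U)-\mu_{j,e'}(U)\le(\ell+1)\delta$. □

For $0\le j\le n$, let $V_j$ be the set of port variables whose column equals the one given to $Z_v$ in (2), for some $v\in D^j$. These sets are disjoint, since $Y^L$ has support of size $32^{n-j}$ for $Y\in V_j$. Disjointness is what keeps the error in the next lemma independent of $n$.

**Lemma 5.2** A random proper constraint on block $n+1$ has its $z$ port in $V_n$ with probability at least $1-2\ell^2\delta$.

**Proof:** Let $\lambda_j$ be the weight of proper constraints on block $j$ whose $z$ port is in $V_{j-1}$. The witnesses satisfy all constraints, so Table 1 gives two facts. First, $\lambda_1=W_1$. Second, if $j\le n$ and a proper constraint on block $j$ has its $z$ port in $V_{j-1}$, then all its $z_u$ ports are in $V_j$.

Fix $j\le n$. Take the witness of the row that has the letter in at block $j+1$ and the zero letter elsewhere. Change block $j$ to out, and set every variable of $V_j$ to $1$. This creates a conflict, so weight at least $1$ is violated. A violated constraint is of one of three sorts:

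- improper and containing a variable of block $j$ or of $V_j$ (let $b_j$ be the weight of all such constraints);
- proper on block $j$, with its $z$ port outside $V_{j-1}$;
- proper on block $j+1$, with its $z$ port in $V_j$.

Thus $1\le b_j+(W_j-\lambda_j)+\lambda_{j+1}$. Summing over $j$ and using (4) gives $\lambda_{n+1}\ge1-\delta-\sum_jb_j$.

An improper constraint has at most $\ell+q$ variables, so it contributes to at most $\ell+q$ of the $b_j$. Hence $\sum_jb_j\le(\ell+q)\ell\delta$. Since $W_{n+1}\le1+\delta$,

$$\lambda_{n+1}/W_{n+1}\ge1-2\delta-(\ell+q)\ell\delta\ge1-2\ell^2\delta. \qquad\square$$

### 5.2 Nearly invariant distributions have large support

Logarithms and entropies are in base $2$. We need the standard entropy form of the edge-isoperimetric inequality. For any distribution $\nu$ on a finite cube $\mathbb F_2^I$,

$$H(\nu)\ge\sum_{i\in I}\sum_{a}\min\{\nu(a),\nu(a+1_i)\}. \tag{5}$$

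Indeed, $H(\nu)$ is at least the sum over $i$ of the entropy of coordinate $i$ given all the others, and a bit with mean $\beta$ has entropy at least $2\min(\beta,1-\beta)$.

**Lemma 5.3** Let $0\le\theta\le1/8$. Let $\mu$ be a distribution on states such that

$$\sum_\omega\min\{\mu(\omega),\mu(T\omega)\}\ge1-\theta$$

whenever $T$ is a move or the toggle. Then $\log|\operatorname{supp}\mu|\ge2^{(1-8\theta)m-9}$.

**Proof:** Let $(g,p)$ have distribution $\mu$, and write $\mu(g)$ for the marginal. Apply (5) to the distribution of $p$ given $g$, and average over $g$. By the hypothesis on moves, $H(p\mid g)\ge(1-\theta)m$.

Put $K=2^{(1-8\theta)m-8}$. Call a state *heavy* if $\mu(g,p)>\mu(g)/K$, and let $\beta$ be the total mass of the heavy states. In the sum

$$H(p\mid g)=\sum_{g,p}\mu(g,p)\log\frac{\mu(g)}{\mu(g,p)},$$

the heavy states contribute at most $\beta\log K$. By Jensen's inequality the others contribute at most $(1-\beta)\log\frac{2^m}{1-\beta}\le(1-\beta)m+1$. Hence $\beta(m-\log K)\le\theta m+1$, which says that $\beta\le1/8$.

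Now apply (5) to the distribution of $g$, and keep only the terms for which neither $(g,p)$ nor its toggle is heavy:

$$H(g)\ge\sum_{g,p}\min\{\mu(g),\mu(g+1_p)\}\ge K\sum_{\text{neither heavy}}\min\{\mu(g,p),\mu(g+1_p,p)\}.$$

By the hypothesis on the toggle, the last sum is at least $1-\theta-2\beta\ge1/2$. So $\log|\operatorname{supp}\mu|\ge H(g)\ge K/2$. □

### 5.3 The lower bound

**Theorem 5.4 [Main]** For every finite family $\mathcal F_0$ there are a finite hereditary family $\mathcal F\supseteq\mathcal F_0$, a constant $c$, and explicit functions $f_n$ ($n\ge12$) with the following properties. The function $f_n$ has arity $k=\Theta(n)$, has $s=2^{\Theta(k)}$ satisfying assignments, and has $\alpha_{\mathcal F}(f_n)=n+1$. Moreover:

1. Every optimal gadget reducing $f_n$ to $\mathcal F$ has at least $2^{s/1536}$ auxiliary variables.
2. For $0\le\delta\le1/c$, every perfect gadget reducing $f_n$ to $\mathcal F$ with cost at most $n+1+\delta$ has at least $2^{s^{1-c\delta}/1536}$ auxiliary variables.

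If every member of $\mathcal F_0$ is satisfied by the all-zero assignment, then part 2 holds for all gadgets.

**Proof:** Take $\mathcal F$ and $f_n$ from Section 4, and let $c=40\ell^2$. By Lemma 4.6, part 1 follows from part 2 with $\delta=0$. Under the hypothesis of the last sentence, the all-zero assignment satisfies every constraint of every gadget, so every gadget for $f_n$ is perfect. It remains to prove part 2.

Identify the state $(g,p)$ with the column $(g,\langle p,\cdot\rangle)$. A move adds a coordinate function to the second component of a column, and this defines it on all columns. Extend the toggle by letting it fix the columns that are not states. Put $\mu=\mu_{n+1,0}$.

Let $T$ be the move that flips coordinate $e$ of $p_j$. By Table 1, $\mu_{j,e}$ is the image of $\mu_{j,0}$ under $T$. By Lemma 5.1 both distributions are within $(\ell+1)\delta$ of $\mu$. So $\mu$ is within $2(\ell+1)\delta$ of its image under $T$.

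Next consider a proper constraint on block $n+1$ whose $z$ port is in $V_n$. That port has column $(1_p,\langle p,\cdot\rangle)$ for some $p\in Q$. By the last two lines of Table 1, the column at $y_0$ is a state $(g,p)$, and the column at $y_1$ is its toggle. Lemma 5.2 therefore shows that $\mu$ gives mass at least $1-2\ell^2\delta$ to states, and that $\mu_{n+1,1}$ is within $2\ell^2\delta$ of the toggled image of $\mu$. Comparing each of $\mu_{n+1,1}$ and $\mu$ with $\mu_{1,0}$ shows that they are within $2(\ell+1)\delta$ of each other.

So $\mu$ is within $3\ell^2\delta$ of its image under $T$, whether $T$ is a move or the toggle. Each such $T$ preserves the set of states, and hence

$$\sum_{\text{states }\omega}\min\{\mu(\omega),\mu(T\omega)\}\ge1-3\ell^2\delta-2\ell^2\delta .$$

Conditioning $\mu$ on the set of states can only increase this sum. Lemma 5.3 thus applies with $\theta=5\ell^2\delta\le1/8$. Distinct columns belong to distinct auxiliary variables. So by (1), the number $N$ of auxiliary variables satisfies

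$$\log N\ge2^{(1-c\delta)m-9}\ge\frac{s^{1-c\delta}}{3\cdot2^9}. \qquad\square$$

**Remark 5.5** For these functions, the restriction to a small constant $\delta$ is needed. Suppose $\mathcal F_0$ contains 3SAT, and let $R'$ be $R$ with the port condition of the letter $(L,\text{last})$ removed. In the gadget of Lemma 4.3, identify all variables $Y_{g,p}$ having the same $p$, and merge the constraints that become equal. Then replace each constraint on the last block by a correspondingly scaled perfect 3SAT gadget, of constant size, for $R'$. The proof of Lemma 4.3 still applies, with all $Y$ variables set to $0$ in the rows $L(x)$. The result is a perfect gadget of cost $n+O(1)$ with only $O(s)$ auxiliary variables. Saving the last additive constant in cost therefore increases the size exponentially.
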